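# Efficient Confidence Intervals in High-Dimensional Left-Censored Regression at the Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for one coefficient of an $s$-sparse left-censored regression with $p\gg n$ and an unknown error distribution. The intervals of Bradic and Guo require both the coefficients and the rows of a precision matrix to have at most about $n^{1/8}$ nonzero entries. We construct intervals, computed by convex programming, that are uniformly valid when $s\log p=o(\sqrt n)$, with no sparsity of the precision matrix. Their length reaches the semiparametric efficiency bound. The sparsity condition is sharp even if the design and error distributions are known, the precision matrix is the identity, and the censored fraction is any fixed small number. Without censoring there is no such barrier. The lower bound uses an exponential error tail. If the tail is not an exponential polynomial and the design is known well enough, we obtain root-$n$ intervals for $s\log p\le n^{1-\epsilon}$.

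## 1. Introduction

A viral load below the detection limit of an assay is reported as the limit itself. The same happens to pollutant concentrations and to expenditures that cannot be negative. When such a response is recorded together with genomic or other large-scale covariates, one faces a left-censored regression with more coefficients, $p$, than observations, $n$. The error distribution is rarely known, and confidence intervals should not depend on a guess about it.

Bradic and Guo [4] gave the first such intervals, by correcting a penalized version of Powell's estimator [21]. Let $s$ be the sparsity of the coefficient vector $\beta^*$. Let $s_\Omega$ be the row sparsity of the inverse of $\Sigma(\beta^*)=E[x^\top x\,1\{x\beta^*>0\}]$, and put $\ell=\log(p\vee n)$. Their Theorem 6 bounds the remainder of the corrected estimator, on the root-$n$ scale, by
$$
\frac{(s\vee s_\Omega)^4\,\ell}{\sqrt n}\ \vee\ \frac{(s\ell)^{3/4}}{n^{1/4}}. \tag{1}
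$$
The limiting variance is Powell's, $[\Sigma(\beta^*)^{-1}]_{jj}/(4f(0)^2)$, where $f$ is the error density.

This paper finds the best sparsity condition and the best variance for this problem.

1. We replace (1) by $s\ell/\sqrt n+\sqrt{s\ell}\,(\log n/n)^{1/3}$, in which $s_\Omega$ does not appear. Coverage holds uniformly when $s\ell=o(\sqrt n)$ (Theorems 1 and 2).
2. Under the same sparsity condition, the variance is at most the semiparametric bound. When the efficient direction is sparse, no honest interval is shorter (Theorems 3 and 4).
3. The minimax length is of order $n^{-1/2}+s\ell/n$ when $p$ is large. The threshold $s\ell\asymp\sqrt n$ persists when $s_\Omega=0$, and it is then caused by the censoring (Theorem 5).
4. For Gaussian, logistic, Student and many other errors, knowledge of the design raises the admissible sparsity to $n^{1-\epsilon}$. The error law need not be known (Theorem 6).

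### 1.1. Related Work

In fixed dimension, Powell [21] introduced censored median regression, and Honoré and Powell [13] introduced convex pairwise losses. Cosslett [7] derived the efficiency bound and later attained it. In high dimensions, Müller and van de Geer [19] and Pan and Xie [20] studied penalized versions of these two losses.

Apart from [4], the closest work on inference is by Hong [12]. It allows heteroscedastic errors, which we do not, but it needs an approximately sparse auxiliary regression and $s^3\ell^3=o(n)$. Jacobson and Zou [14] work with the Gaussian Tobit likelihood. Fei et al. [9] treat random censoring under a sure screening condition. For uncensored median regression, Belloni, Chernozhukov and Kato [2] assume $s^2\ell^3=o(n)$ and a sparse auxiliary regression. For the uncensored Gaussian model, Cai and Guo [5] showed that the minimax length is $n^{-1/2}+s\log p/n$. They also showed that it drops to $n^{-1/2}$ when the design covariance and the noise level are known.

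Several ingredients are borrowed. De-biasing is due to [26, 15, 24]. Choosing weights of minimal variance under approximate balance is the idea of Javanmard and Montanari [15], used with capped weights in [1] and with quantile scores in [10]. Combining many quantile levels to gain efficiency appears in [27], and restricting attention to observations with large fitted values appears in [6]. Section 4 uses higher-order orthogonality [18, 3, 16]. The exponential tail plays a role there similar to that of Gaussian treatment noise in [18, 16].

### 1.2. Organization of the Paper

Section 2 defines the estimator. Section 3 gives its expansion, coverage and optimality. Section 4 treats sparsity beyond $\sqrt n$. Theorems are proved in Appendix A and lemmas in Appendix B.

## 2. Balanced Estimating Equations for Left-Censored High-Dimensional Models

### 2.1. Left-Censored Linear Model

We observe $n$ independent copies of $(x,y)$, where
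$$
y=\max\{0,\ x\beta^*+\varepsilon\},\qquad \|\beta^*\|_0\le s,\quad s\ge1 .
$$
The row vector $x=(1,\tilde x)\in\mathbb R^p$ contains an intercept. The error $\varepsilon$ is independent of $x$, with distribution function $F$ and density $f$. We write
$$
\Sigma=Ex^\top x,\quad \|u\|_\Sigma^2=u^\top\Sigma u,\quad \|c\|_*^2=c^\top\Sigma^{-1}c,\quad r_n=\sqrt{s\ell/n},\quad h_n=(\log n/n)^{1/3}.
$$
The symbols $E_x$ and $P_x$ refer to a new observation, with all estimates held fixed.

### 2.2. Challenges of Existing Methods

Powell's score uses only the sign of the residual, and only where $x\beta^*>0$. An efficient procedure must use residual levels $q$ across the whole line, and each level is visible on a different part of the covariate space. The information matrix therefore mixes many truncated covariance matrices, and there is no reason for its inverse to be sparse. We avoid estimating this inverse.

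We rely on an exact identity. For an initial estimate $\hat\beta$, put $\delta=\hat\beta-\beta^*$ and $\chi_q(x)=1\{x\hat\beta+q\ge0\}$. Then
$$
1\{y\le x\hat\beta+q\}=1\{\varepsilon\le q+x\delta\}\qquad\text{whenever }\chi_q(x)=1. \tag{2}
$$

### 2.3. Balanced Estimating Equations

There is one tuning parameter, a power of two $J\ge8$. Let $m=\lfloor n/J\rfloor$. Split the sample into blocks $D_1,D_2,D_3,D_4$ of sizes $2m$, $m$, $m$ and $N=n-4m$.

#### 2.3.1. Initial Estimator

Divide $D_1$ into $m$ disjoint pairs $(x,y),(x',y')$, and put $z=\tilde x-\tilde x'$. Let $\hat b$ minimize
$$
\frac1m\sum_{\rm pairs}\Big[1\{y>0\}(y-y'-zb)_++1\{y'>0\}(zb-y+y')_+\Big]+J\sqrt{\ell/m}\,\|b\|_1 . \tag{3}
$$
This is a linear program. In $D_2$, select the $\lfloor m/J\rfloor$ observations with the largest $\tilde x_i\hat b$, breaking ties by index. Let $\hat\beta_1$ be a median of $y_i-\tilde x_i\hat b$ over them, and set $\hat\beta=(\hat\beta_1,\hat b)$.

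#### 2.3.2. Density Estimation

Let $\mathcal Q_J=\{k/J:k\in\mathbb Z,\ |k|\le J^2\}$ and $m_q=\sum_{i\in D_3}\chi_q(x_i)$. Retain the levels $\hat{\mathcal Q}=\{q\in\mathcal Q_J:m_q\ge m/J\}$. For these levels define
$$
\bar F_q=\frac1{m_q}\sum_{i\in D_3}\chi_q(x_i)1\{y_i-x_i\hat\beta\le q\},\qquad
\hat f_q=\frac1{m_qh_n}\sum_{i\in D_3}\chi_q(x_i)1\{q<y_i-x_i\hat\beta\le q+h_n\}.
$$
Let $\hat F_q=\max_{q'\le q}\bar F_{q'}$ and $\hat\Gamma_{qq'}=\hat F_{q\wedge q'}-\hat F_q\hat F_{q'}$. The matrix $\hat\Gamma$ is positive semidefinite. We write $\Gamma$ for the same matrix built from $F$. Finally, put $\tau_0=1/2$, and $\tau_q=\hat F_q$ for $q\ne0$.

#### 2.3.3. Weights

For a coordinate $j$, choose vectors $w_i=(w_{iq})_{q\in\hat{\mathcal Q}}$, $i\in D_4$, that minimize $N^{-1}\sum_iw_i^\top\hat\Gamma w_i$ subject to
$$
\begin{gathered}
\Big\|\frac1N\sum_{i,q}w_{iq}\hat f_q\,x_i^\top-e_j\Big\|_\infty\le\lambda,\qquad
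\max_{q\ne0}\Big|\frac1N\sum_iw_{iq}\Big|\le\lambda,\\
\|w_i\|_1\le J,\qquad w_{iq}=0\ \text{ if }\chi_q(x_i)=0,
\end{gathered}\tag{4}
$$
where $\lambda=J^2\sqrt{\ell/n}$. This is a convex quadratic program. Take the minimizer of least Euclidean norm, or zero weights if (4) is infeasible. Let $\hat\sigma_j^2$ be the value of the objective at these weights.

### 2.4. Confidence Intervals

Let $z_\alpha$ be the $(1-\alpha)$ standard normal quantile, with $0<\alpha<1/2$. The estimator and the interval are
$$
\tilde\beta_j=\hat\beta_j-\frac1N\sum_{i,q}w_{iq}\big(1\{y_i\le x_i\hat\beta+q\}-\tau_q\big),\qquad
I_{n,j}=\Big[\tilde\beta_j\pm\frac{z_\alpha\hat\sigma_j}{\sqrt N}\Big].
$$

## 3. Theoretical Results

By (2), we have $\sqrt N(\tilde\beta_j-\beta_j^*)=U_j+\Delta_j$, where
$$
U_j=-N^{-1/2}\sum_{i,q}w_{iq}\big(1\{\varepsilon_i\le q+x_i\delta\}-F(q+x_i\delta)\big)
$$
and
$$
\begin{aligned}
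\frac{\Delta_j}{\sqrt N}={}&\Big(e_j-\frac1N\sum_{i,q}w_{iq}\hat f_qx_i^\top\Big)^{\!\top}\delta+\sum_{q\neq0}(\tau_q-F(q))\frac1N\sum_iw_{iq}\\
&+\frac1N\sum_{i,q}w_{iq}(\hat f_q-f(q))\,x_i\delta-\frac1N\sum_{i,q}w_{iq}\big\{F(q+x_i\delta)-F(q)-f(q)x_i\delta\big\}.
\end{aligned}\tag{5}
$$
Here we used $F(0)=1/2$, which is part of the following conditions. Fix $K,L>0$ and $\kappa\in(0,1)$.

**Condition (X):** *Each coordinate of $x$ has sub-Gaussian norm at most $K$, and $\lambda_{\min}(\Sigma)\ge\kappa^2$.*

**Condition (E):** *$F(0)=1/2$, $f(0)\ge\kappa$, and $f$ is $L$-Lipschitz.*

Condition (E) implies $\sup f\le\sqrt L$. We need no moments of $\varepsilon$ and no bound on $\lambda_{\max}(\Sigma)$.

**Condition (C):** *For all $u\in\mathbb R^p$, $\ P(x\beta^*\ge\kappa,\ |xu|\ge\kappa\|u\|_\Sigma)\ge\kappa$.*

Let $\mathcal P=\mathcal P(s,K,L,\kappa)$ be the class of laws that satisfy these three conditions. Some results also use the following condition, with a fixed $M$.

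**Condition (M$_k$):** *For all $u\in\mathbb R^p$, $\ E|xu|^k\le M\|u\|_\Sigma^k$.*

**Remark 1.** The small-ball Condition (C) takes the place of the censoring, margin and eigenvalue conditions of [4]. It is not a formal consequence of them. For Gaussian $\tilde x$, it holds with some $\kappa$ as soon as $P(x\beta^*\ge\kappa_0)\ge\kappa_0$ for a constant $\kappa_0>0$. By the Paley–Zygmund inequality, it also holds under (M$_4$) if $E[x^\top x1\{x\beta^*\ge\kappa_0\}]\succeq\kappa_0\Sigma$.

Below, "with high probability" means with probability tending to one uniformly over $\mathcal P$. We always assume $s\ell=o(n)$. Unless stated otherwise, $J$ is fixed and at least a constant $J_0(K,L,\kappa)$. Constants $C,c$ may depend on $K,L,\kappa$ and $J$.

**Lemma 1.** *With high probability, $\|\delta\|_\Sigma\le Cr_n$ and $\|\delta\|_1\le Cs\sqrt{\ell/n}$.*

Theorems 1–3 use the initial estimator and the intercept only through this lemma. Any other estimator based on $D_1\cup D_2$ with these rates may be substituted.

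**Lemma 2.** *With high probability, $0\in\hat{\mathcal Q}$, and every $q\in\hat{\mathcal Q}$ satisfies $|\hat F_q-F(q)|\le Cr_n$ and $|\hat f_q-f(q)|\le C(r_n+h_n)$.*

The next lemma replaces precision matrix estimation. It shows that exact balance is possible with bounded weights.

**Lemma 3.** *Suppose $\|\delta\|_\Sigma^2\le\kappa^3/2$. Then $P_x(\chi_0=1,\ |xu|\ge\kappa\|u\|_\Sigma)\ge\kappa/2$ for all $u$. Moreover, for each $c\in\mathbb R^p$ there is a function $v$ with $|v|\le2\kappa^{-2}\|c\|_*\chi_0$ and $E_x[v(x)x^\top]=c$.*

### 3.1. Size of the Remainder Term

Let $\mathcal F$ be the $\sigma$-field generated by $D_1,D_2,D_3$ and the covariates in $D_4$.

**Theorem 1.** *Under Conditions (X), (E) and (C), the following hold with high probability. All $p$ programs (4) are feasible, $c\le\hat\sigma_j\le C$ for all $j$, and*
$$
\|\Delta\|_\infty\le C\Big(\frac{s\ell}{\sqrt n}+h_n\sqrt{s\ell}\Big),\qquad
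\max_j\sup_t\big|P(U_j\le t\hat\sigma_j\mid\mathcal F)-\Phi(t)\big|\le Cr_n .
$$

**Remark 2.** As in [15], the leading term is a sum of conditionally independent variables. Its weights need not converge to a fixed influence function. This is why no structure of the precision matrix is needed.

### 3.2. Confidence Regions

**Theorem 2.** *(i) If $s\ell=o(\sqrt n)$, then*
$$
\sup_{P\in\mathcal P}\max_j\big|P(\beta_j^*\in I_{n,j})-(1-2\alpha)\big|\to0 .
$$
*(ii) If only $s\ell=o(n)$, widen $I_{n,j}$ by $C's\ell/n$ on each side, for a sufficiently large constant $C'$. The new interval has coverage at least $1-2\alpha-o(1)$, uniformly over $\mathcal P$ and $j$. Its length is at most $C(n^{-1/2}+s\ell/n)$.*

### 3.3. Efficiency

In this subsection $f$ is a fixed positive density satisfying (E), with finite Fisher information $I_f=\int\phi^2dF$, where $\phi=-f'/f$. The scores of median-preserving perturbations of $f$ form the space
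$$
\mathcal A=\Big\{a\in L_2(F):\int a\,dF=\int_{-\infty}^0a\,dF=0\Big\}.
$$
The efficient information matrix $\mathcal I$ and the efficiency bound $V_j$ are given by
$$
u^\top\mathcal Iu=\inf_{a\in\mathcal A}E\big(E[\,xu\,\phi(\varepsilon)+a(\varepsilon)\mid x,y\,]\big)^2,\qquad V_j=(\mathcal I^{-1})_{jj}.
$$
When $x\beta^*>0$, the sign of $\varepsilon$ is a function of $(x,y)$. Its conditional covariance with $xu\,\phi+a$, given $x$, is $2f(0)xu$. Together with (C), this gives
$$
4\kappa^5\,\Sigma\preceq4f(0)^2\,\Sigma(\beta^*)\preceq\mathcal I\preceq I_f\,\Sigma . \tag{6}
$$
Thus $V_j$ is bounded away from zero and infinity, and it never exceeds the variance in [4].

We use the hazard operator of [22, 8], in reversed time. For $g\in L_2(F)$ with mean zero, let $Rg(t)=g(t)-F(t)^{-1}\int_{-\infty}^tg\,dF$.

**Lemma 4.** *$R$ maps the mean-zero functions isometrically onto $L_2(F)$. It maps $\mathcal A$ onto $\mathcal N=\{h:\int_0^\infty h\,dF/F=0\}$. For every $t\le\infty$,*
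$$
E\big(E[g(\varepsilon)\mid\varepsilon\vee t]\big)^2=\int_t^\infty(Rg)^2dF .
$$

With $\omega=R\phi$ and $t_x=-x\beta^*$, it follows that
$$
u^\top\mathcal Iu=\inf_{h\in\mathcal N}E\big[1\{\varepsilon>t_x\}\,(xu\,\omega(\varepsilon)+h(\varepsilon))^2\big]. \tag{7}
$$

Put $\pi(q)=E_x\chi_q$. Call a function $w(x)=(w_q(x))_q$ *balanced for $j$* if
$$
w_q=w_q\chi_q,\qquad E_x\Big[\sum_qw_q\hat f_qx^\top\Big]=e_j,\qquad E_xw_q=0\ \text{ for }q\ne0 .
$$
The main step is that finitely many levels and bounded weights lose little information, uniformly in the dimension and the design.

**Lemma 5.** *Assume (X), (E), (C) and (M$_4$), and let $\epsilon>0$. There are a power of two $H$ and constants $B,\eta>0$, depending only on $\epsilon,f,K,L,\kappa,M$, with the following property. Put $\mathcal R=\{q\in\mathcal Q_H:\pi(q)\ge1/H\}$. Suppose $\|\delta\|_\Sigma\le\eta$ and $\max_{q\in\mathcal R}|\hat f_q-f(q)|\le\eta$. Then for each $j$ there is a function $w=(w_q)_{q\in\mathcal R}$, balanced for $j$, with $\|w\|_1\le B$ and $E_x[w^\top\Gamma w]\le V_j+\epsilon$.*

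**Theorem 3.** *Let $s\ell=o(\sqrt n)$. There is a sequence $J=J_n\to\infty$, depending only on the sequences $s,p$ and on $K,L,\kappa$, for which Theorem 2(i) remains true and the following holds. For every $f$ as above, uniformly over laws in $\mathcal P$ that have error density $f$ and satisfy (M$_4$),*
$$
\max_j\frac{|I_{n,j}|}{2z_\alpha\sqrt{V_j/n}}\le1+o_P(1).
$$

The sequence $J_n$ comes from a diagonal argument and is not explicit. It does not depend on $f$. The next result is a converse, under the analogue of the precision sparsity assumed in [4].

**Theorem 4.** *Let $P_n\in\mathcal P$ have error density $f$ and satisfy (M$_4$). Suppose $\|u_n-\mathcal I^{-1}e_j\|_\Sigma\to0$ for some $s$-sparse vectors $u_n$. Let $I_n'$ be intervals for $\beta_j^*$ with asymptotic coverage at least $1-2\alpha$, uniformly over $\mathcal P(2s,K,2L,\kappa/2)$. Then for every $\epsilon\in(0,1)$,*
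$$
\limsup_nP_n\Big(|I_n'|\le(1-\epsilon)\,2z_\alpha\sqrt{V_j/n}\Big)<1 .
$$

**Remark 3.** Take standard Gaussian errors, $\beta^*=be_1$ with $b>0$, and $j\ge2$. Formula (7) gives $V_j=(\Sigma^{-1})_{jj}/\int_{-b}^\infty\omega^2dF$. The integral lies between $1/2+1/\pi$ and $1$. Hence $V_j$ is between $2/\pi\approx0.64$ and $4/(\pi+2)\approx0.78$ times the variance in [4].

### 3.4. Sharpness of the Sparsity Condition

**Theorem 5.** *Fix $\varrho\in(0,1/2)$ and $\alpha<1/4$. There are constants $K,L,\kappa,c$, a smooth positive density $f$ with finite variance that satisfies (E), and for each $p$ a design with $\Sigma=I$ and entries bounded by $\sqrt2$, with the following property.*

*Let $3\le s\le p$ and $s\ell\le n/\log n$. Let $\mathcal B$ be the set of $s$-sparse $\beta$ with $\|\beta\|_2\le1$ for which (C) holds. There is $\beta^0\in\mathcal B$, with censoring probability $\varrho$, such that any intervals $I_n'$ for $\beta_2$ with asymptotic coverage at least $1-2\alpha$ uniformly over $\mathcal B$ satisfy, for large $n$,*
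$$
E_{\beta^0}|I_n'|\ge c\Big(\frac1{\sqrt n}+\frac sn\log\Big(1+\frac p{s^2}\Big)\Big).
$$
*The intervals may use $f$ and the design law. If $s^2\ell\le n$, the bound holds even when coverage is required only at those $\beta\in\mathcal B$ with $\Sigma(\beta)=I$.*

**Remark 4.** In this range of $s$, with $p\ge n\vee s^{2+\epsilon}$, Theorems 2 and 5 show that the minimax length is of order $n^{-1/2}+s\log p/n$. Suppose next that $p\ge n^{1+\epsilon}$ and $s\ell/\sqrt n\to\infty$. Theorem 5, applied with sparsity $s\wedge\lfloor\sqrt{n/\ell}\rfloor$, rules out root-$n$ intervals even when $s_\Omega=0$.

If the latent responses $y_i^*=x_i\beta+\varepsilon_i$ were observed, $n^{-1}\sum_ix_{i2}y_i^*$ would be unbiased for $\beta_2$. Its variance would be $O(1/n)$ on $\mathcal B$, for every $s$. So the effect of censoring does not vanish once $s\ell\gg\sqrt n$.

## 4. Higher-Order Estimators beyond Square-Root Sparsity

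Fix a slope $j\ge2$, an integer $k\ge2$ and a level $q_0\ge0$. We express knowledge of the design as follows.

**Condition (W):** *There is a function $v=v\chi_{q_0}$, computed from $D_1\cup D_2$ and outside information on the design, such that $E_xv^4=O_P(1)$ and $\rho_n:=\|E_x[vx^\top]-e_j\|_*=o_P((s\ell)^{-1/2})$.*

If the design law is known, Lemma 3 provides such a $v$ with $\rho_n=0$.

Fix a nonzero, nonnegative, smooth bump function. Let $\psi_1,\psi_2,\ldots$ list its rational translates and dilates with support in $(q_0,\infty)$. Write $\mathbb P_3g$ for the average of $g(y_i-x_i\hat\beta)$ over those $i\in D_3$ with $\chi_{q_0}(x_i)=1$. For a fixed $d$, form the $k\times d$ matrix $\hat A=(\mathbb P_3\psi_a^{(l)})_{1\le l\le k,\,1\le a\le d}$. With $\hat A^+$ its pseudoinverse, put $\psi=\sum_a(\hat A^+e_1)_a\psi_a$, and define
$$
\xi_i=v(x_i)\{\psi(y_i-x_i\hat\beta)-\mathbb P_3\psi\},\qquad
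\check\beta_j=\hat\beta_j+\frac1N\sum_{i\in D_4}\xi_i,\qquad
\check\sigma_j^2=\frac1N\sum_{i\in D_4}\xi_i^2 .
$$
An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 6.** *Fix a density $f$ that does not coincide with an exponential polynomial on $(q_0,\infty)$. Consider any sequence of laws in $\mathcal P$ with error density $f$ that satisfies (M$_{2k+2}$) and (W). If $s\ell=o(n^{k/(k+1)})$ and $d\ge d_0(f,k,q_0)$, then*
$$
\sqrt N(\check\beta_j-\beta_j^*)/\check\sigma_j\xrightarrow{d}\mathcal N(0,1),\qquad\check\sigma_j=O_P(1).
$$

**Remark 5.** Gaussian, logistic and Student densities qualify. Theorem 5 shows that the restriction on $f$ cannot simply be dropped. We make no efficiency claim for $\check\beta_j$.

**Remark 6.** A sparse row of $\Sigma^{-1}$ can replace a known design. Suppose $x\beta^*\ge1-q_0$ almost surely, and take $v=\chi_{q_0}x\hat u$, where $\hat u$ estimates $\Sigma^{-1}e_j$ from $D_1$. Since $P_x(\chi_{q_0}=0)\le P_x(|x\delta|>1)=O_P(r_n^{2k+2})$, Hölder's inequality gives
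$$
\rho_n\le\|\hat u-\Sigma^{-1}e_j\|_\Sigma+\|\hat u\|_\Sigma\,O_P(r_n^{k+1}).
$$
If $\hat u$ has the usual nodewise Lasso rate $\sqrt{s'\ell/n}$ for an $s'$-sparse row [24], then (W) holds when $ss'\ell^2=o(n)$.

## Appendix A. Proofs of Main Theorems

Let $\rho(t)=t^2\wedge|t|$, so that $\rho(t)^2\le t^2$. Lemma 1, Chebyshev's inequality and $nr_n^2\to\infty$ show that, with high probability, for $D=D_3$ and $D=D_4$,
$$
\frac1{|D|}\sum_{i\in D}|x_i\delta|\le Cr_n,\qquad\frac1{|D|}\sum_{i\in D}\rho(x_i\delta)\le Cr_n^2. \tag{8}
$$

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 2 and of (8).

*Step 1: feasibility.* Condition on $D_1,D_2,D_3$. Suppose that for each $j$ we have a function $w$, balanced for $j$, with $\|w\|_1\le J$. Put $w_i=w(x_i)$. Since $\hat f_q\le\sqrt L+1$, each balance constraint in (4) concerns an average of independent centred variables with sub-Gaussian norm at most $C(K,L)J$. A union bound shows that some constraint fails, for some $j$, with probability at most
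$$
2p(p+2J^2+1)\exp\{-c(K,L)J^2\ell\}.
$$
This tends to zero uniformly in $J\ge J_0$.

Such functions exist. Apply Lemma 3 with $c=e_j$, for which $\|e_j\|_*\le1/\kappa$. Set $w_0=v/\hat f_0$, and $w_q=0$ for $q\ne0$. Then $\|w\|_1\le4\kappa^{-4}\le J$.

*Step 2: remainder.* Condition (E) gives $|F(q+t)-F(q)-f(q)t|\le C\rho(t)$. The four terms in (5) are therefore bounded by $\lambda\|\delta\|_1$, $C\lambda r_n$, $C(r_n+h_n)r_n$ and $Cr_n^2$. Their sum is at most $C(r_n^2+h_nr_n)$.

*Step 3: variance.* Clearly $\hat\sigma_j\le J/2$. The levels cut the line into cells $(a,b]$. On each cell of positive probability let $\phi_J=(f(a)-f(b))/(F(b)-F(a))$, with $f(\pm\infty)=0$. The Lipschitz condition gives $F(b)-F(a)\ge(f(a)-f(b))^2/(2L)$, so $E\phi_J^2\le C$. Also $\mathrm{Cov}(\phi_J(\varepsilon),1\{\varepsilon\le q\})=-f(q)$. By Cauchy–Schwarz, $(\sum_qw_qf(q))^2\le Cw^\top\Gamma w$ for every vector $w$.

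By Bernstein's inequality, $\max_jN^{-1}\sum_ix_{ij}^2\le C$ with high probability. The $j$th coordinate of the first constraint and Lemma 2 now give
$$
1-\lambda\le C\Big(\frac1N\sum_i\Big(\sum_qw_{iq}\hat f_q\Big)^2\Big)^{1/2}\le C\hat\sigma_j+o(1).
$$

*Step 4: normality.* Given $\mathcal F$, the variable $\sqrt NU_j$ is a sum of $N$ independent centred terms bounded by $J$. The covariance matrix of $(1\{\varepsilon_i\le q+x_i\delta\})_q$ differs from $\hat\Gamma$ by at most $C(|x_i\delta|+r_n)$ in each entry. By (8), $|\mathrm{Var}(U_j\mid\mathcal F)-\hat\sigma_j^2|\le Cr_n$. The Berry–Esseen theorem completes the proof. ∎

**Proof of Theorem 2.** If $s\ell=o(\sqrt n)$, the bound on $\|\Delta\|_\infty$ tends to zero, which gives (i). For (ii), use $h_nr_n\le r_n^2+h_n^2$ and $h_n^2=o(n^{-1/2})$. ∎

**Proof of Theorem 3.** For each fixed $J\ge J_0$, the coverage error tends to zero uniformly over $\mathcal P$. So do, in probability,
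$$
\|\delta\|_\Sigma,\qquad\max_{q\in\hat{\mathcal Q}}\big(|\hat F_q-F(q)|+|\hat f_q-f(q)|\big),\qquad\max_{q\in\mathcal Q_J}|m_q/m-\pi(q)| .
$$
Choose powers of two $J_n\to\infty$ slowly enough that all these statements persist. Then $N/n\to1$.

Fix $\epsilon$ and take $H,B,\eta$ from Lemma 5. With high probability $\mathcal R\subset\hat{\mathcal Q}$ and the hypotheses of that lemma hold. Extend its weight functions by zero to $\hat{\mathcal Q}$. By Step 1 above, they are feasible for all $j$ with high probability. By Hoeffding's inequality and a union bound over $j$, their objective values are at most
$$
E_x[w^\top\Gamma w]+O_P\big(B^2\sqrt{\ell/n}\big)+3B^2\max_q|\hat F_q-F(q)| .
$$
Hence $\max_j(\hat\sigma_j^2-V_j)\le\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary and $V_j$ is bounded below, the claim follows. ∎

**Proof of Theorem 4.** Suppose the claim fails. Pass to a subsequence along which the probability tends to one and $V_j\to V\in(0,\infty)$. Write $u=u_n$. By (6), $\|u\|_\Sigma=O(1)$, $u_j\to V$ and $u^\top\mathcal Iu\to V$. Fix $\gamma>0$.

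*Step 1: a fixed nuisance direction.* Let $G(t)=P(t_x<t)$ and $\mu(t)=E[xu\mid t_x<t]$. Up to a term free of $h$, the objective in (7) is $\int G\,(h+\omega\mu)^2dF$. By Cauchy–Schwarz, no $h\in\mathcal N$ gives a smaller value than
$$
h^*=-\omega\mu+\nu\,\frac{1\{t>0\}}{FG},\qquad\nu=\frac{\int_0^\infty\omega\mu\,dF/F}{\int_0^\infty dF/(F^2G)} .
$$
Since $G\ge\kappa$ on $(0,\infty)$, we have $\nu=O(1)$. For $\eta<\kappa$, the function $h_\eta=h^*1\{G\ge\eta\}$ lies in $\mathcal N$. By (M$_4$), $G\mu^2\le C\sqrt G$, so this truncation raises the objective by at most $C\sqrt\eta$.

The function $G\mu$ has total variation at most $E|xu|$. Hence $h_\eta=\omega b_1+b_2$, where $b_1,b_2$ are bounded in supremum norm and total variation, uniformly in $n$. By Helly's theorem and dominated convergence, a subsequence of $h_\eta$ converges in $L_2(F)$ to an element of $\mathcal N$.

Bounded Lipschitz functions are dense in $L_2(F)$, and $\mathcal A$ is closed with finite codimension. So those lying in $\mathcal A$ are dense in $\mathcal A$. Taking $\eta$ small and using Lemma 4, we obtain one bounded Lipschitz $a\in\mathcal A$ such that, along a subsequence,
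$$
E(E[g\mid x,y])^2\to\sigma^2\in[V,V+\gamma],\qquad g=xu\,\phi(\varepsilon)+a(\varepsilon).
$$

*Step 2: local asymptotic normality.* Let $P_{n,t}$ have coefficients $\beta^*+tu/\sqrt n$ and error density $f\cdot(1+ta/\sqrt n)$. For fixed $t$ and large $n$, it belongs to $\mathcal P(2s,K,2L,\kappa/2)$. Since $I_f<\infty$ and (M$_4$) holds, the root density of the latent response is $\sqrt f\,(1+tg/(2\sqrt n))$, up to an error with mean square $o(1/n)$.

Censoring keeps this root density on $(0,\infty)$ and replaces the rest by its $L_2$ norm. This operation is a contraction. In a Hilbert space,
$$
0\le\|v+d\|-\|v\|-\langle v,d\rangle/\|v\|\le\min\{2\|d\|,\ \|d\|^2/(2\|v\|)\}.
$$
At the atom we have $\|v\|^2=F(t_x)$ and $\|d\|^2=t^2W/(4n)$, where $W=\int_{-\infty}^{t_x}g^2dF$. So $n$ times the mean squared linearization error is at most
$$
C\,E[W1\{F(t_x)\le n^{-1/2}\}]+Cn^{-1/2}EW^2\to0 .
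$$
The observed model thus has a quadratic mean expansion with score $E[g\mid x,y]$. The squared scores are uniformly integrable. The proof of [25a, Theorem 7.2], with the Lindeberg theorem, gives local asymptotic normality with information $\sigma^2$.

*Step 3.* Put $d_*=(1-\epsilon/2)z_\alpha\sqrt V$. By contiguity, the length bound also holds under each $P_{n,t}$ with probability tending to one. So the midpoint of $I_n'$ misses the true coefficient by more than $d_*/\sqrt n$ with probability at most $2\alpha+o(1)$.

Along $P_{n,t}$ the coefficient moves by $(tV+o(1))/\sqrt n$. The local asymptotic minimax theorem [25b, Theorem 3.11.5] bounds the supremum, over finite sets of $t$, of the limiting maximal miss probability from below by $P(|\mathcal N(0,V^2/\sigma^2)|>d_*)$. For small $\gamma$ this exceeds $2\alpha$, a contradiction. ∎

**Proof of Theorem 5.** *Step 1: the model.* Put $b=\log(2(1-\varrho))$, choose $b'\in(b,\log2)$, and let $\gamma=\min(b/2,b'-b)$. Since $e^{b'}/2<1$, there is a smooth, positive, Lipschitz density with finite variance such that $P(\varepsilon>t)=e^{-t}/2$ for $t\ge-b'$. Its median is zero and $f(0)=1/2$.

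Let $x_2,\eta_3,\ldots,\eta_p$ be independent uniform signs, and put $x_l=\sqrt2\,1\{x_2=1\}\eta_l$ for $l\ge3$. Then $\Sigma=I$ and $E(xu)^4\le6\|u\|_2^4$. By Paley–Zygmund, $P(|xu|\ge\|u\|_2/2)\ge3/32$. So (C) holds with $\kappa=\min(b/2,1/16)$ whenever $P(x\beta<b/2)\le1/32$.

Let $\beta^0=be_1$, with law $P_0$. If $x\beta\le b'$, then $P(y>t\mid x)=e^{x\beta-t}/2$ for $t\ge0$. In particular $P_0(y=0)=\varrho$. On $\{x\beta\le b'\}$ the likelihood ratio with respect to $P_0$ is
$$
\Lambda_\beta=1+(e^{x\beta-b}-1)\Big(1\{y>0\}-\frac{1-\varrho}{\varrho}1\{y=0\}\Big).
$$
Define $\Lambda_\beta$ by this formula for all $x$. Then $E_0\Lambda_\beta=1$ and
$$
E_0\Lambda_\beta\Lambda_{\beta'}=1+\frac{1-\varrho}\varrho\,E\big[(e^{x\beta-b}-1)(e^{x\beta'-b}-1)\big]. \tag{9}
$$

*Step 2: alternatives.* Let $k=s-2$ and $a^2=\varrho\theta n^{-1}\log(1+(p-2)/k^2)$, for a small constant $\theta\le\gamma^2/32$. For a $k$-subset $S\subset\{3,\ldots,p\}$, define $\beta^S$ by
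$$
x\beta^S=b+1\{x_2=1\}\sum_{l\in S}(a\eta_l-\log\cosh a).
$$
Since $1\{x_2=1\}=(1+x_2)/2$, this vector is $s$-sparse. Its second coordinate is $-\frac k2\log\cosh a$, which is at most $-ka^2/5$ for large $n$.

We have $ka^2\le\theta/\log n$. By Hoeffding's inequality, the event $B_S=\{|x\beta^S-b|>\gamma\}$ has probability at most $2n^{-4}$ for large $n$. Hence $\beta^S\in\mathcal B$. If $s^2\ell\le n$, then $ka\le\sqrt\theta$, so $B_S$ is empty and $\Sigma(\beta^S)=I$.

*Step 3: distance.* On $\{x_2=1\}$ we have $e^{x\beta^S-b}=\prod_{l\in S}(1+\eta_l\tanh a)$. Write $\Lambda_S=\Lambda_{\beta^S}$. Then (9) gives
$$
1\le E_0\Lambda_S\Lambda_{S'}=1+\frac{1-\varrho}{2\varrho}\big\{(1+\tanh^2a)^{|S\cap S'|}-1\big\}\le1+\frac{a^2|S\cap S'|}\varrho .
$$
The signed measure $\Lambda_SP_0$ agrees with the true law $P_S$ off $B_S$. By Cauchy–Schwarz, their $L_1$ distance is at most $Cn^{-2}$. Their $n$-fold products are thus at distance at most $(1+Cn^{-2})^n-1\to0$.

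Let $S,S'$ be independent and uniform, and let $\bar\Lambda=E_S\Lambda_S^{\otimes n}$. The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of the corresponding binomial [11, Theorem 4]. Using $(1+t)^\theta-1\le\theta t$, we get
$$
E_0\bar\Lambda^2\le Ee^{na^2|S\cap S'|/\varrho}\le\exp\Big\{\frac{k^2}{p-2}\big(e^{na^2/\varrho}-1\big)\Big\}\le e^\theta .
$$
So the total variation distance between $P_0^n$ and $E_SP_S^n$ is at most $\sqrt{e^\theta-1}+o(1)$.

*Step 4.* All $\beta^S$ have the same second coordinate. Under $P_0$, the interval contains both this value and $0$ with probability at least $1-4\alpha-\sqrt{e^\theta-1}-o(1)$. For small $\theta$ this is bounded away from zero. Therefore $E_{\beta^0}|I_n'|\ge cka^2\ge c'(s/n)\log(1+p/s^2)$.

For the term $n^{-1/2}$, repeat this step with the single alternative $\beta^0+\theta n^{-1/2}e_2$. By (9), its chi-squared divergence from $P_0$ is at most $2\theta^2/(\varrho n)$ per observation. ∎

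**Proof of Theorem 6.** Let $A=(E\psi_a^{(l)}(\varepsilon))_{l\le k,\,a\le d}$. Suppose its rank is below $k$ for every $d$. The left null spaces are nested, so some $c\ne0$ satisfies $\sum_lc_l\int\psi_a^{(l)}f=0$ for all $a$. Letting the bumps shrink shows that $\sum_l(-1)^lc_lf^{(l)}=0$ on $(q_0,\infty)$ in the sense of distributions. Then $f$ is an exponential polynomial there, which is excluded. So $A$ has rank $k$ for $d\ge d_0$.

If $\chi_{q_0}(x)=1$, then $y-x\hat\beta=(\varepsilon-x\delta)\vee(-x\hat\beta)$ and $-x\hat\beta\le q_0$. Hence $\psi_a^{(l)}(y-x\hat\beta)=\psi_a^{(l)}(\varepsilon-x\delta)$. By Lemmas 1 and 3, $\pi(q_0)\ge\kappa/2$ with high probability, and $\hat A\to A$ in probability.

It follows that $\mathbb P_3\psi^{(l)}=1\{l=1\}$ for $1\le l\le k$, with probability tending to one. The coefficients of $\psi$ converge to those of a function $\psi_\infty$ with $E\psi_\infty'(\varepsilon)=1$. Such a function is not constant on the open set $\{f>0\}$, so $\mathrm{Var}\,\psi_\infty(\varepsilon)>0$.

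Put $\mu_l=\int\psi^{(l)}dF$ and $\nu_i=E_x[(-x\delta)^i\mid\chi_{q_0}=1]/i!=O_P(r_n^i)$. Apply Taylor's theorem and Chebyshev's inequality to each $\psi_a$. For $0\le l\le k$, this gives
$$
\mathbb P_3\psi^{(l)}=\sum_{i=0}^{k-l}\mu_{l+i}\nu_i+O_P(r_n^{k+1-l}+n^{-1/2}).
$$
Downward induction from $l=k$ yields
$$
\mu_l=1\{l=1\}+O_P(r_n^{k+1-l}+n^{-1/2})\quad(1\le l\le k),\qquad \mathbb P_3\psi-\mu_0=O_P(r_n).
$$
By (W) and the presence of the intercept, $|E_xv|\le\rho_n$ and $|E_x[v\,x\delta]-\delta_j|\le\rho_n\|\delta\|_\Sigma$. Given $D_1,D_2,D_3$, the mean of $\xi_i$ is therefore
$$
(\mu_0-\mathbb P_3\psi)E_xv+\sum_{l=1}^k\frac{\mu_l}{l!}E_x[v(-x\delta)^l]+O_P(r_n^{k+1})
=-\delta_j+O_P\big(\rho_nr_n+r_n^{k+1}+r_nn^{-1/2}\big).
$$
Here we used Cauchy–Schwarz and (M$_{2k+2}$). The error is $o_P(n^{-1/2})$.

The conditional second moment of $\xi_i$ is $E_xv^2\cdot\mathrm{Var}\,\psi_\infty(\varepsilon)+o_P(1)$. It is bounded below because $E_x[vx_j]\to1$. The conditional fourth moment is $O_P(1)$. Lyapunov's theorem and Chebyshev's inequality finish the proof. ∎

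## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** *Step 1: curvature.* Let $b^*$ be the vector of true slopes. Put $v=b-b^*$, $e=\varepsilon\vee t_x$ and $e'=\varepsilon'\vee t_{x'}$, where $t_x=-x\beta^*$. Given $x,x'$, the expected increase of the loss in (3) is a convex function of $t=zv$. Its derivative is
$$
-P(y>0,\ e-e'>t)+P(y'>0,\ e-e'<t).
$$
At $t=0$ both probabilities equal $P(\varepsilon>\varepsilon'\vee t_x\vee t_{x'})$, so the derivative vanishes. If $t_x,t_{x'}\le0$, its absolute value is at least
$$
P(\varepsilon,\varepsilon'>0,\ 0<\varepsilon-\varepsilon'\le|t|)\ge c(|t|\wedge1),
$$
because $f\ge\kappa/2$ on $[0,\kappa/(2L)]$.

Let $\sigma(v)$ be the standard deviation of $\tilde xv$. By (X), $\sigma(v)\ge\kappa\|v\|_2$. Given $x'$, we have $zv=xu$ for a vector $u$ with $\|u\|_\Sigma\ge\sigma(v)$. By (C), the event $\{t_x,t_{x'}\le0,\ |zv|\ge\kappa\sigma(v)\}$ has probability at least $\kappa^2$. So the excess risk is at least $c_1\rho(\sigma(v))$ for a constant $c_1>0$.

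*Step 2: slopes.* We use the convexity argument of [23]. Let $\mu=J\sqrt{\ell/m}$ and $T=8\mu s/(c_1\kappa^2)$. Let $Z$ be the largest deviation of the empirical excess loss from its mean over $\|v\|_1\le T$. The loss is 1-Lipschitz in $zv$. Symmetrization and the contraction inequality [17, Theorem 4.12] give, with independent signs $\eta_i$ and any $\theta>0$,
$$
Ee^{\theta Z}\le E\exp\Big\{4\theta T\Big\|\frac1m\sum_i\eta_iz_i\Big\|_\infty\Big\}\le2p\,e^{C(K)\theta^2T^2/m}.
$$
Thus $Z\le\mu T/4$ with high probability when $J\ge J_0$.

Let $\hat v=\hat b-b^*$ and $v=\hat v\min(1,T/\|\hat v\|_1)$. By convexity, the penalized loss at $b^*+v$ is at most that at $b^*$. Since $\mu\sqrt s\to0$, for large $n$ we get
$$
c_1\rho(\sigma(v))+\mu\|v\|_1\le\frac{\mu T}4+\frac{2\mu\sqrt s}\kappa\sigma(v)\le\frac{\mu T}2+\frac{c_1}2\rho(\sigma(v)).
$$
Hence $\|v\|_1\le T/2$, so $v=\hat v$. It also follows that $\sigma(\hat v)\le Cr_n$.

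*Step 3: intercept.* Condition on $D_1$. Put $\zeta=(\tilde x-E\tilde x)\hat v$ and $a_0=\beta_1^*-(E\tilde x)\hat v$. Then $\tilde x\hat b=x\beta^*+\zeta-a_0$, and
$$
y-\tilde x\hat b-a_0=(\varepsilon-\zeta)\vee(-x\beta^*-\zeta).
$$
With high probability, at least $\kappa m/2$ observations of $D_2$ have $x_i\beta^*+\zeta_i\ge\kappa/2$. Since $J\ge2/\kappa$, all selected observations then have this property. By Chebyshev's inequality, the average of $|\zeta_i|$ over them is at most $Cr_n$ with high probability.

For $|t|<\kappa/2$, given the covariates, a selected residual $y_i-\tilde x_i\hat b$ is at most $a_0+t$ with probability $F(t+\zeta_i)$. Apply Hoeffding's inequality at $t=\pm C'r_n$. The two empirical proportions are within $Cr_n$ of $F(\pm C'r_n)$, where $C$ does not depend on $C'$. For large $C'$, Condition (E) places them on opposite sides of $1/2$. So $|\hat\beta_1-a_0|\le C'r_n$.

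Both claims now follow from $x\delta=\hat\beta_1-a_0+\zeta$ and $|\delta_1|\le|\hat\beta_1-a_0|+C\|\hat v\|_1$. ∎

**Proof of Lemma 2.** By Lemmas 1 and 3, $\pi(0)\ge\kappa/2\ge2/J$, so $0\in\hat{\mathcal Q}$ with high probability. Condition on $\hat\beta$ and the covariates in $D_3$. By (2), (8) and $m_q\ge m/J$, the mean of $\bar F_q$ is within $Cr_n$ of $F(q)$. Likewise the mean of $\hat f_q$ is within $C(r_n+h_n)$ of $f(q)$.

Their variances are at most $C/n=o(r_n^2)$ and $C/(nh_n)=o(h_n^2)$. Apply Chebyshev's inequality at the finitely many levels. Taking running maxima does not increase the largest error, because $F$ is nondecreasing. ∎

**Proof of Lemma 3.** Markov's inequality gives $P_x(|x\delta|>\kappa)\le\kappa/2$, so the first claim follows from (C). The set $\{E_x[vx^\top]:|v|\le\chi_0\}$ is convex, and it is compact by weak compactness in $L_2$. Its support function is $E_x[\chi_0|xu|]\ge\kappa^2\|u\|_\Sigma/2$. It therefore contains the ball $\{c:\|c\|_*\le\kappa^2/2\}$. Rescaling gives the second claim. ∎

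**Proof of Lemma 4.** Let $\bar g(t)=F(t)^{-1}\int_{-\infty}^tg\,dF$. Then
$$
d\bar g=Rg\,\frac{dF}F,\qquad d(F\bar g^2)=\big(g^2-(Rg)^2\big)dF,\qquad\bar g(\infty)=0 .
$$
Integrating the second identity gives $\int_t^\infty(Rg)^2dF=\int_t^\infty g^2dF+F(t)\bar g(t)^2$, which is the stated formula. Letting $t\to-\infty$ gives the isometry. The first identity gives $\bar g(0)=-\int_0^\infty Rg\,dF/F$, so $g\in\mathcal A$ exactly when $Rg\in\mathcal N$.

If $h$ is bounded with compact support, then $g(t)=h(t)-\int_t^\infty h\,dF/F$ has mean zero and $Rg=h$. The range of $R$ is thus dense. It is also closed, so $R$ is onto. ∎

**Proof of Lemma 5.** Hold $\hat\beta$ fixed, and let $\|\cdot\|$ be the $L_2$ norm under the law of $(x,\varepsilon)$. Take $H\ge2/\kappa$ and $\eta^2\le\min(\kappa^3/2,H^{-3})$. Then Lemma 3 applies and $0\in\mathcal R$. Constants $C$ do not depend on $H$, while constants $C_H$ may.

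*Step 1: the discrete information.* Let $\hat t_x=\min\{q\in\mathcal R:\chi_q(x)=1\}$, with $\min\emptyset=\infty$. The levels usable at $x$ are the points $q\ge\hat t_x$ of $\mathcal Q_H$. Let $\Gamma_x$ be the corresponding submatrix of $\Gamma$, which is invertible since $f>0$.

For $\theta=(u,A)\in\mathbb R^p\times\mathbb R^{\mathcal R}$ with $A_0=0$, define
$$
d_\theta(x)=\big(f(q)\,xu+A_q\big)_{q\ge\hat t_x},\qquad Q(\theta)=E_x[d_\theta^\top\Gamma_x^{-1}d_\theta].
$$
Since $\Gamma_{qq}\le1/4$, we have $Q(\theta)\ge4E_x[\chi_q(f(q)xu+A_q)^2]$ for each $q\in\mathcal R$. Use this first at $q=0$ with Lemma 3, and then at the other levels with $\pi(q)\ge1/H$. This gives
$$
Q(\theta)\ge2\kappa^5\|u\|_\Sigma^2,\qquad\|A\|_2^2\le C_HQ(\theta). \tag{10}
$$

Let $\phi_H$ be the conditional expectation of $\phi$ given the cells of $\mathcal Q_H$. By martingale convergence, $\|\phi-\phi_H\|\to0$ as $H\to\infty$. Let $a\in\mathcal A$ be the step function on the cells of $\mathcal R$ with $\int_{-\infty}^qa\,dF=-A_q$. Put $h=Ra\in\mathcal N$.

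For fixed $x$, the function $E[xu\,\phi_H+a\mid\varepsilon\vee\hat t_x]$ lies in the span of the variables $1\{\varepsilon\le q\}-F(q)$, $q\ge\hat t_x$. Its inner products with them are $-d_\theta(x)$. Its squared norm is thus $d_\theta^\top\Gamma_x^{-1}d_\theta$. By Lemma 4,
$$
Q(\theta)=\big\|1\{\varepsilon>\hat t_x\}(xu\,R\phi_H+h)\big\|^2. \tag{11}
$$

*Step 2: the lost observations.* Let $E_0=\{t_x<\varepsilon\le\hat t_x\}$. Consider three events:

- $\chi_q(x)=1$ for some $q\in\mathcal Q_H\setminus\mathcal R$;
- $|x\delta|>1/H$;
- $|\varepsilon|>H-1$.

The first two each have probability at most $1/H$. On $E_0$, outside these three events, $\hat t_x$ is the first grid point at or above $-x\hat\beta$, and $\hat t_x\le t_x+2/H$. Therefore
$$
P(E_0)\le\gamma^2:=P(|\varepsilon|>H-1)+(2+2\sqrt L)/H,
$$
and $\gamma\to0$ as $H\to\infty$.

*Step 3: comparison with $\mathcal I$.* We show that, as $H\to\infty$,
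$$
u^\top\mathcal Iu\le(1+o(1))\,Q(\theta), \tag{12}
$$
uniformly in $\theta$, $\hat\beta$, $\beta^*$ and the design. We may assume $\|u\|_\Sigma=1$ and $Q(\theta)\le u^\top\mathcal Iu\le I_f$. By (11),
$$
\|1\{\varepsilon>\hat t_x\}(xu\,\omega+h)\|\le\sqrt{Q(\theta)}+\|\phi-\phi_H\|,\qquad\|1\{\varepsilon>\hat t_x\}h\|\le C .
$$
The function $h$ may be large on $E_0$, so we trim it. Let
$$
T=\{t:P_x(t_x<t\le\hat t_x)\le\gamma P_x(\hat t_x<t)\},\qquad E_1=\{\varepsilon>\hat t_x,\ \varepsilon\notin T\}.
$$
By independence of $x$ and $\varepsilon$,
$$
P(E_1)\le P(E_0)/\gamma\le\gamma,\qquad \|1_{E_0}h1_T\|^2\le\gamma\|1\{\varepsilon>\hat t_x\}h\|^2\le C\gamma .
$$
Pointwise,
$$
1\{\varepsilon>t_x\}|xu\,\omega+h1_T|\le1\{\varepsilon>\hat t_x\}|xu\,\omega+h|+1_{E_0}|h|1_T+1_{E_0\cup E_1}|xu\,\omega| .
$$
By (M$_4$) and independence, the variables $(xu\,\omega(\varepsilon))^2$ are uniformly integrable. So the norm of the left side is at most $\sqrt{Q(\theta)}+o(1)$.

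It remains to restore the median constraint. For $t>0$ we have $F(t)\ge1/2$ and $P_x(\hat t_x<t)\ge\kappa/2$. Since $h\in\mathcal N$,
$$
\Big|\int_0^\infty h1_T\frac{dF}F\Big|\le2\int_{(0,\infty)\setminus T}|h|\,dF\le\frac4\kappa E[1_{E_1}|h|]\le C\sqrt\gamma .
$$
Because $\int_0^\infty dF/F=\log2$, subtracting a constant of size $O(\sqrt\gamma)$ from $h1_T$ gives an element of $\mathcal N$. By (7), $\sqrt{u^\top\mathcal Iu}\le\sqrt{Q(\theta)}+o(1)$. Together with (10), this proves (12).

*Step 4: weights.* By (10), $Q$ is positive definite. So there is $\theta^*=(u^*,A^*)$ with $E_x[d_{\theta^*}^\top\Gamma_x^{-1}d_\theta]=u_j$ for all $\theta$. Let $w^*=\Gamma_x^{-1}d_{\theta^*}$, with zeros at the unusable levels. Then $w^*$ is balanced for $j$, with $f(q)$ in place of $\hat f_q$, and $E_x[w^{*\top}\Gamma w^*]=Q(\theta^*)=u_j^*$. By Cauchy–Schwarz and (12),
$$
(u_j^*)^2\le V_j\,u^{*\top}\mathcal Iu^*\le(1+o(1))V_j\,u_j^* .
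$$
Fix $H$ so large that $Q(\theta^*)\le V_j+\epsilon/2$. By (10) and (M$_4$), $E_x\|w^*\|_1^4\le C_H$.

We now make three changes to $w^*$.

1. Set it to zero where $\|w^*\|_1>B'$. This changes it by at most $C_H/B'$ in $L_2$.
2. For each $q\ne0$, subtract $\chi_qE_x[w_q]/\pi(q)$ from the resulting $w_q$. This restores the zero means and changes the weights by at most $C_H/B'$ uniformly.
3. The imbalance $c=e_j-E_x[\sum_qw_q\hat f_qx^\top]$ now satisfies $\|c\|_*\le C_H(1/B'+\eta)$, by Cauchy–Schwarz. Take $v$ from Lemma 3 for this $c$, and add $v/\hat f_0$ to $w_0$.

For $\eta\le\kappa/2$ and $B'\ge1$, the result is balanced for $j$ and is bounded by $B=B'+C_H$. It lies within $C_H(1/B'+\eta)$ of $w^*$ in $L_2$. Taking $B'$ large and $\eta$ small gives $E_x[w^\top\Gamma w]\le V_j+\epsilon$. ∎
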